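\documentclass[11pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Simpler Stability Analysis of Cholesky $QR$\\ in an Oblique Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In this paper we give a simpler proof of the error bounds of Lowery and Langou
for Cholesky $QR$ (CHOLQR) and its preconditioned form (PRE-CHOLQR) in the inner
product of a symmetric positive definite matrix $A$. We estimate the $A$-norm of
one vector $Qx$ and never expand $Q^TAQ$. This removes the cross terms and the
bootstrap step of the original proof, and it gives an explicit remainder. We
assume standard floating point arithmetic, dimensions that are moderate relative
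to the precision, and a Cholesky factorization that runs to completion. We also
fix two details of the implementation: the Gram matrix is symmetrized by
averaging, and all rows use the same order of summation. Examples show that the
original orthogonality bound for CHOLQR is false if either is dropped. Both
orthogonality bounds are proved in full. Two of the four representativity bounds
are false as printed; we give counterexamples and prove corrected forms.

\section{Introduction}\label{intro}

Let $A\in\R^{m\times m}$ be symmetric positive definite, let
$\|x\|_A=\sqrt{x^TAx}$, and let $Z\in\R^{m\times n}$ have rank $n$. An oblique
$QR$ factorization is a factorization $Z=QR$ with $R$ upper triangular and
$Q^TAQ=I$. Computed factors are judged by the representativity error $Z-QR$ and
by the loss of orthogonality $Q^TAQ-I$.

CHOLQR takes for $R$ the Cholesky factor of $Z^TAZ$ and then solves for $Q$.
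Lowery and Langou \cite[Thm 2.1]{LL} state, in the 2-norm, that the computed
factors satisfy
\begin{align}
 \|Z-QR\| &\le cnu\,\|Q\|\|R\|, \label{LL1}\\
 |Z-QR| &\le cnu\,|Q||R|, \label{LL2}\\
 \|Q^TAQ-I\| &\le cmnu\,\|R^{-1}\|\|Z\|
   \bigl(\|R^{-1}\|\|AZ\|+\|Q\|\|A\|\bigr)+\Oh(u^2). \label{LL3}
\end{align}
The first two bounds concern only the triangular solve. The main result is
\eqref{LL3}. It is also the basis of their analysis of PRE-CHOLQR, which computes
a Euclidean factorization $Z=YS$, factors $Y=QU$ by CHOLQR, and sets $R=US$. For
this algorithm they state \cite[Thm 3.1]{LL}
\begin{align}
 \|Z-QR\| &\le cmn^2u\,\|Q\|\|U\|\|S\|, \label{LL4}\\
 |Z-QR| &\le cmn^2u\,|Q||U||S|, \label{LL5}\\
 \|Q^TAQ-I\| &\le cmn^2u\,\|A\|\|Q\|^2+\Oh(u^2). \label{LL6}
\end{align}
These two theorems are our subject. We do not revisit the algorithms of
\cite{LL} that factor $A$.

The proof of \eqref{LL3} in \cite{LL} substitutes $Q=(Z+\Delta Z)R^{-1}$ into
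$Q^TAQ$ and obtains five first order terms. Two of them are cross terms that
involve $AQ$. To bound these one must already know that $Q$ is nearly
$A$-orthogonal, so a preliminary form of the bound is fed back into itself.
Rozlo\v{z}n\'{\i}k et al.\ \cite{ROS} study the algorithm for indefinite $A$.
Yamamoto et al.\ \cite{YNYF} and Fukaya et al.\ \cite[Section 5]{FKNYY} analyze
its repeated and shifted versions for positive definite $A$. The latter analysis
first derives a priori bounds on $\|R^{-1}\|$, $\|A^{1/2}ZR^{-1}\|$ and $\|Q\|$.
The recent analyses \cite{GI,CMS} are for $A=I$. The analysis in \cite{BMM}
applies when $A$ is given in factored form and $Q$ is not computed.

We use the fact that $Q^TAQ=I$ holds exactly when $\|Qx\|_A=1$ for every unit
vector $x$. If this norm is not squared, the triangle inequality separates the
error of the triangular solve from the other errors, and no cross term appears.
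What remains is one scalar identity. The argument needs no prior bound on
$\|R^{-1}\|$, $\|Q\|$ or $\|A^{1/2}Q\|$.

The tools are old. Fukaya et al.\ \cite{FKNYY} compare the smallest singular
values of $Q$ and $ZR^{-1}$ in the same way in order to bound the condition number
of $Q$; see also \cite[Section 4.5]{FGQ}. Our observation is that this comparison
yields all of \eqref{LL3}. Bounding a computed Cholesky factor through the
diagonal is Demmel's device \cite[Thm 10.5]{Higham}, and bounding summation errors
by partial sums is Wilkinson's running error analysis \cite[Section 3.3]{Higham}.

In Section~\ref{sec:normal} we prove \eqref{LL2} and \eqref{LL3}, and in
Section~\ref{sec:pre} we deduce \eqref{LL4} and \eqref{LL6}, under the
assumptions listed below. The other two bounds cannot be proved as printed. If $c$
is an absolute constant, \eqref{LL1} needs $n^{3/2}$ in place of $n$. With
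Householder $QR$, \eqref{LL5} needs the additional term $|Z-YS|$. We prove both
corrected forms. Section~\ref{sec:examples} contains the counterexamples, none of
which is used in the proofs.

\paragraph{Notation.}
All intermediate and output matrices are the computed ones. We write $\|\cdot\|$
for the 2-norm, $\kappa$ for its condition number, and $X_j$ for column $j$ of
$X$. Absolute values and inequalities of matrices are entrywise. Each arithmetic
operation and square root returns its exact result times $1+\delta$, where
$|\delta|\le u$. The letter $c$ stands for an absolute constant, not always the
same one. A quantity is \emph{small} if it is below a suitable absolute constant.
The symbol $\Oh$ refers to $u\to0$ with $A$ and $Z$ fixed.

As in \cite{LL}, we restrict the dimensions and exclude breakdown: $mnu$ is small
($mn^2u$ in Section~\ref{sec:pre}), and the Cholesky factorization runs to
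completion, so that its factor is nonsingular. Two details are left open in
\cite{LL}, and we fix them as follows.
\begin{enumerate}
\item[(a)] The Cholesky factorization is applied to the symmetric part of the
computed Gram matrix.
\item[(b)] Each column of $AZ$, and each column in the triangular solve, is
accumulated in the same order in every row. The order is otherwise arbitrary.
\end{enumerate}
The error equation that we draw from (a) is implied by the one assumed in
\cite{LL}. Convention (b) holds for the usual loops and affects only the powers of
$m$ and $n$. Section~\ref{sec:examples} shows that \eqref{LL3} can fail if either
convention is dropped.

\section{Stability Analysis of CHOLQR}\label{sec:normal}

Algorithm~\ref{alg:cholqr} states CHOLQR with convention (a) written out.

\begin{algorithm}[htbp]
 \SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
 \Input{$Z\in\R^{m\times n}$ of rank $n$, symmetric positive definite $A\in\R^{m\times m}$}
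 \Output{$Q\in\R^{m\times n}$, $R\in\R^{n\times n}$}
 $B=AZ$\;
 $C=Z^TB$\;
 $R=\mathrm{chol}\bigl((C+C^T)/2\bigr)$\;
 Solve $QR=Z$ for $Q$ by substitution\;
 \caption{CHOLQR}\label{alg:cholqr}
\end{algorithm}

The textbook results on matrix multiplication, Cholesky factorization and
substitution \cite[Section 3.5, Thms 10.3 and 8.5]{Higham} give
\begin{align}
 B&=AZ+\Delta B, & |\Delta B|&\le cmu\,|A||Z|, \label{k1}\\
 C&=Z^TB+\Delta C_1, & |\Delta C_1|&\le cmu\,|Z^T||B|, \label{k2}\\
 \tfrac12(C+C^T)&=R^TR+\Delta C_2, & |\Delta C_2|&\le cnu\,|R^T||R|, \label{k3}\\
 QR&=Z+\Delta Z, & |\Delta Z|&\le cnu\,|Q||R|. \label{k4}
\end{align}
The rounding of the average is at most $cu|R^T||R|$ and is included in
$\Delta C_2$. In \cite{LL}, equation \eqref{k3} is assumed with $C$ on the left;
averaging that equation with its transpose gives ours. Equation \eqref{k4} is
already \eqref{LL2}. Two of these errors also satisfy
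\begin{equation}\label{k5}
 \|\Delta B\|_F\le cmu\,\|A\|\|Z\|_F,\qquad
 \|\Delta Z\|_F\le cnu\,\|Q\|\|R\|_F .
\end{equation}
This is a fact about summation alone, and we check it in Section~\ref{sec:sums}.

Let $\eps=mnu$. Taking traces in \eqref{k2} and \eqref{k3} gives
$\|R\|_F^2\le(1+cmu)\|Z\|_F\|B\|_F+cnu\|R\|_F^2$, so
$\|R\|_F^2\le cn\|Z\|\|B\|$. Also $\|B\|\le c\|A\|\|Z\|$ by \eqref{k5}. The
errors therefore have the sizes
\begin{equation}\label{sizes}
\begin{gathered}
 \|\Delta B\|\le c\eps\|A\|\|Z\|,\qquad
 \|\Delta C_1\|+\|\Delta C_2\|\le c\eps\|Z\|\|B\|,\\
 \|\Delta Z\|\le c\eps\|Q\|\sqrt{\|Z\|\|B\|}\le c\eps\|Q\|\|A\|^{1/2}\|Z\|.
\end{gathered}
\end{equation}

We now bound the loss of orthogonality. Set
\[
 \rho=\|R^{-1}\|,\qquad \eta=\eps\rho\|Z\|\bigl(\rho\|B\|+\|Q\|\|A\|\bigr).
\]
Fix a unit vector $x$, and let $y=R^{-1}x$ and $w=Zy$. Apply \eqref{k4} to $y$, and
evaluate $1=y^TR^TRy$ by \eqref{k3}, \eqref{k2} and \eqref{k1}:
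\begin{equation}\label{identity}
 Qx=w+\Delta Z\,y,\qquad
 1=\|w\|_A^2+w^T\Delta B\,y+y^T(\Delta C_1-\Delta C_2)y .
\end{equation}
Since $\|y\|\le\rho$, the first identity and \eqref{sizes} give
$\|w\|\le\|Q\|(1+c\sqrt\eta)$. By the triangle inequality, and because
$|t-1|\le|t^2-1|$ for $t\ge0$,
\begin{equation}\label{length}
\begin{aligned}
 \bigl|\,\|Qx\|_A-1\bigr|
 &\le\|\Delta Z\,y\|_A+\bigl|\,\|w\|_A^2-1\bigr|\\
 &\le c\eps\rho\|Z\|\bigl(\|Q\|\|A\|+\|w\|\|A\|+\rho\|B\|\bigr)
 \le c\eta(1+\sqrt\eta).
\end{aligned}
\end{equation}
Call the last quantity $d$. The matrix $Q^TAQ-I$ is symmetric, so
\[
 \|Q^TAQ-I\|=\max_{\|x\|=1}\bigl|\,\|Qx\|_A^2-1\bigr|\le d(2+d)\le c(\eta+\eta^3).
\]

This is \eqref{LL3} with nothing neglected. Indeed, \eqref{sizes} gives
$B=AZ+\Oh(u)$ and $R^TR=Z^TAZ+\Oh(u)$. Hence $\rho$ stays bounded as $u\to0$, and
so does $\|Q\|\le\rho\|Z\|+\Oh(u)\|Q\|$. These bounds depend only on $m$, $n$ and
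the extreme singular values of $A$ and $Z$. Thus $\eta=\Oh(u)$, and replacing $B$
by $AZ$ changes $\eta$ by $\Oh(u^2)$. We have proved the following.

\begin{theorem}\label{thm:cholqr}
Let $mnu$ be small, and suppose that Algorithm~\ref{alg:cholqr}, with convention
{\rm(b)}, runs to completion. Then
\begin{align}
 \|Z-QR\|&\le cnu\,\|Q\|\|R\|_F\le cn^{3/2}u\,\|Q\|\|R\|, \label{T1}\\
 |Z-QR|&\le cnu\,|Q||R|, \label{T2}\\
 \|Q^TAQ-I\|&\le c(\eta+\eta^3), \label{T3}
\end{align}
where $\eta=mnu\|R^{-1}\|\|Z\|(\|R^{-1}\|\|B\|+\|Q\|\|A\|)$. In particular,
\[
 \|Q^TAQ-I\|\le cmnu\,\|R^{-1}\|\|Z\|
 \bigl(\|R^{-1}\|\|AZ\|+\|Q\|\|A\|\bigr)+\Oh(u^2).
\]
\end{theorem}

The worst case bound now follows much as in \cite{LL}. Let
$\mu=\eps\kappa(Z)^2\|A\|\|Q\|^2$ and suppose that $\mu\le1$. By \eqref{sizes},
$\|\Delta Z\|\le c\sqrt{\eps\mu}\,\sigma_{\min}(Z)\le\sigma_{\min}(Z)/2$. From
$\rho\,\sigma_{\min}(Z)\le\|ZR^{-1}\|\le\|Q\|+\rho\|\Delta Z\|$ we get
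$\rho\|Z\|\le2\kappa(Z)\|Q\|$. Hence $\eta\le c\mu$, and
\begin{equation}\label{worst}
 \|Q^TAQ-I\|\le cmnu\,\kappa(Z)^2\|A\|\|Q\|^2\le cmnu\,\kappa(Z)^2\kappa(A)
 \qquad\text{if }\mu\le1.
\end{equation}
The second inequality uses $\sigma_{\min}(A)\|Q\|^2\le\|Q^TAQ\|\le c$.

\subsection{Comments on the factors of $m$ and $n$}\label{sec:sums}

It remains to check \eqref{k5}. By convention (b), $B_j=\sum_kA_kz_{kj}$ is formed
by fewer than $2m$ scalings and additions of vectors. Every exact partial sum is
$A$ times a copy of $Z_j$ with some entries set to zero, so its norm is at most
$M=\|A\|\|Z_j\|$. Let $s$ be the sum of the norms of the errors made so far. The
unrounded result of the next operation has norm at most $M+s$, so its rounding
error has norm at most $u(M+s)$. Each operation thus multiplies $M+s$ by at most
$1+u$, and
\[
 \|\Delta B_j\|\le\bigl((1+u)^{2m}-1\bigr)M\le cmu\,\|A\|\|Z_j\|.
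\]
The same argument applies to $Z_j-\sum_{k<j}Q_kr_{kj}$ with
$M=\|Z_j\|+\|Q\|\|R_j\|$; the division by $r_{jj}$ counts as one more rounding of
this sum. Hence $\|\Delta Z_j\|\le cnuM\le cnu(2\|Q\|\|R_j\|+\|\Delta Z_j\|)$, and
so $\|\Delta Z_j\|\le cnu\|Q\|\|R_j\|$. Summing squares over $j$ gives \eqref{k5}.

This step has no counterpart in \cite{LL}, and its only purpose is to justify the
powers of $m$ and $n$. Without it, and without convention (b), Frobenius norms in
\eqref{k1} and \eqref{k4} give \eqref{sizes} with $\eps=m^{3/2}n^{1/2}u$, provided
this number is small. The proof of \eqref{T3} is then unchanged, with this $\eps$
in the definition of $\eta$.

\section{Stability Analysis of PRE-CHOLQR}\label{sec:pre}

The factor $\kappa(Z)^2$ in \eqref{worst} disappears if $Z$ is first replaced by a
well conditioned basis. This is Algorithm~\ref{alg:pre}. Both the algorithm and
its reduction to CHOLQR are due to \cite{LL}.

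\begin{algorithm}[htbp]
 \SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
 \Input{$Z\in\R^{m\times n}$ of rank $n$, symmetric positive definite $A\in\R^{m\times m}$}
 \Output{$Q\in\R^{m\times n}$, $R\in\R^{n\times n}$}
 $[Y,S]=\mathrm{qr}(Z)$\;
 $[Q,U]=\mathrm{CHOLQR}(A,Y)$\;
 $R=US$\;
 \caption{PRE-CHOLQR}\label{alg:pre}
\end{algorithm}

Let $mn^2u$ be small. Of the Euclidean factorization we need only
\begin{equation}\label{eqr}
 \|Z-YS\|\le cmn^2u\,\|Z\|,\qquad \tfrac12\le\sigma_{\min}(Y)\le\|Y\|\le2,
\end{equation}
which holds for Householder $QR$ \cite[Section 19.3]{Higham}.

Since $\kappa(Y)\le4$, we may apply \eqref{worst} to $Y$ whenever
$mnu\|A\|\|Q\|^2\le1/16$. This bounds the loss of orthogonality. The condition
holds for all sufficiently small $u$, because the bound on $\|Q\|$ found before
Theorem~\ref{thm:cholqr} is uniform over all $Y$ that satisfy \eqref{eqr}.

For the representativity error, write $QU=Y+\Delta Y$ and $R=US+\Delta R$, where
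$|\Delta Y|\le cnu|Q||U|$ and $|\Delta R|\le cnu|U||S|$. Then
\[
 Z-QR=(Z-YS)-\Delta Y\,S-Q\,\Delta R .
\]
Absolute values give a componentwise bound. For the normwise bound we use
$\|\Delta Y\|\le cn^2u\|Q\|\|U\|$, $\|\Delta R\|\le cn^2u\|U\|\|S\|$, and
$\|Z\|\le2\|Y\|\|S\|\le4\|Q\|\|U\|\|S\|$. This proves our second theorem.

\begin{theorem}\label{thm:pre}
Let $mn^2u$ be small, and suppose that Algorithm~\ref{alg:pre}, with convention
{\rm(b)}, runs to completion and satisfies \eqref{eqr}. Then
\begin{align}
 \|Z-QR\|&\le cmn^2u\,\|Q\|\|U\|\|S\|, \label{P1}\\
 |Z-QR|&\le|Z-YS|+cnu\,|Q||U||S|. \label{P2}
\end{align}
If $mnu\|A\|\|Q\|^2\le1/16$, as is the case for all sufficiently small $u$, then
\begin{equation}\label{P3}
 \|Q^TAQ-I\|\le cmnu\,\|A\|\|Q\|^2 .
\end{equation}
\end{theorem}

Bound \eqref{P1} is \eqref{LL4}, and \eqref{P3} implies \eqref{LL6}. Since
$|Y|\le(1+cnu)|Q||U|$, bound \eqref{P2} gives \eqref{LL5} for any Euclidean
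factorization with $|Z-YS|\le cmn^2u|Y||S|$.

\section{Stability Examples}\label{sec:examples}

Our statements differ from those of \cite{LL} in four places, and we give one test
case for each. Cases 1 and 2 use binary arithmetic with rounding to nearest and no
underflow. Cases 3 and 4 prescribe the relative errors $\delta$, as the model of
arithmetic in \cite{LL} allows. Below, $J$ is a square matrix of ones and $H$ is a
Sylvester--Hadamard matrix. If $H$ has order $k$, then it is symmetric, its entries
are $\pm1$, its norm is $\sqrt k$, and at least half of each row is positive.

\paragraph{Case 1: the exponent $3/2$ in \eqref{T1} is sharp.}
Let $k$, $\theta$ and $\tau$ be powers of two with $u/8\le\theta^2\le u/4$ and
$k\theta\le1$. With blocks of order $k$, take
\[
 A=\mathrm{diag}(I,I,\tau I),\qquad
 Z=\begin{bmatrix}0&I\\ I&\theta J\\ \theta J&H\end{bmatrix}.
\]
Add or subtract terms one at a time in index order, starting from $c_{ij}$ in the
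Cholesky factorization and from $z_{ij}$ in the solve. Adding $\pm\theta^2$ to
$\pm1$ has no effect. For sufficiently small $\tau$, neither does adding a multiple
of size $\Oh(\tau)$ to a nonzero number independent of $\tau$; here $\Oh(\tau)$
refers to $\tau\to0$. The computed $C$ is therefore symmetric with unit diagonal,
and its blocks are $C_{11}=I+\Oh(\tau)$, $C_{12}=\theta J$ and
$C_{22}=I+k\theta^2(J-I)$. The same two rules give
\[
 R=\begin{bmatrix}I&\theta J\\0&I\end{bmatrix}+\Oh(\tau),\qquad
 Q=\begin{bmatrix}0&I\\ I&0\\ \theta J&H\end{bmatrix}+\Oh(\tau).
\]
In the limit $\tau\to0$, the last block of $QR-Z$ is $k\theta^2J$, of norm at least
$k^2u/8$, while $\|R\|\le2$ and $\|Q\|\le3\sqrt k$. The ratio
$\|Z-QR\|/(\|Q\|\|R\|)$ thus has a limit of at least $k^{3/2}u/48$. Since $n=2k$,
no absolute constant satisfies \eqref{LL1}.

\paragraph{Case 2: the first term in \eqref{P2} is needed.}
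Take $A=I$ and $Z=(t,1)^T$ with $0<t<u/2$. The Householder vector $Z+\|Z\|e_1$ is
computed as $(1,1)^T$. Hence $Y=Q=(0,-1)^T$, $U=1$ and $S=R=-1$. The first entry of
$|Z-QR|$ is $t$ and that of $|Q||U||S|$ is zero, so \eqref{LL5} fails for every $c$.

\paragraph{Case 3: convention (a) is needed.}
For $K\ge1$ take
\[
 A=\begin{bmatrix}K+1&-K&0\\-K&K+1&0\\0&0&1\end{bmatrix},\qquad
 Z=\begin{bmatrix}1&2\\1&2\\0&1/K\end{bmatrix},
\]
so that $AZ=Z$. Let the product $a_{11}z_{11}$ have $\delta=u$, and let all other
operations be exact. Then $\Delta B=(K+1)u\,e_1e_1^T$. A Cholesky routine that
reads only the upper triangle of $C$ returns $R^TR=Z^TAZ+(K+1)u\,e_1e_1^T$. The
leading entry of $(Z^TAZ)^{-1}$ is $4K^2+\frac12$, so
\[
 \|Q^TAQ-I\|=(K+1)u\,\|R^{-T}e_1\|^2\ge4K^3u+\Oh(u^2).
\]
As $u\to0$ we have $\|R^{-1}\|\le cK$ and $\|Q\|\to1$, and $\|A\|=2K+1$. The right
side of \eqref{LL3} is therefore at most $cK^2u+\Oh(u^2)$, and \eqref{LL3} fails
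for large $K$.

\paragraph{Case 4: convention (b) is needed for the factor $mn$.}
Let $m\ge4$ be a power of four, $n=1$, $A=2I+H/\sqrt m$ and $Z=(1,\dots,1)^T$. The
eigenvalues of $A$ are $1$ and $3$, so the right side of \eqref{LL3} is at most
$cmu+\Oh(u^2)$. Each row of $A$ has $m/2$ entries that are at least $1/\sqrt m$.
Add these first, with $\delta=u$ in each addition, and let all other operations be
exact. Every entry of $\Delta B$ is then at least
$um^{-1/2}\sum_{j=2}^{m/2}j\ge m^{3/2}u/8$. Since $Z^TAZ\le3m$,
\[
 |Q^TAQ-1|=Z^T\Delta B/C\ge m^{3/2}u/24+\Oh(u^2),
\]
and \eqref{LL3} fails for large $m$.

\section{Conclusion}

The loss of orthogonality of CHOLQR can be read off from the $A$-norm of one
vector. Given the sizes of the kernel errors, the proof consists of the identities
\eqref{identity} and the inequality \eqref{length}. Under conventions (a) and (b)
it recovers the orthogonality bounds of Lowery and Langou for CHOLQR and
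PRE-CHOLQR with their stated powers of $m$ and $n$. For CHOLQR the remainder is
explicit, and no assumption on conditioning is needed beyond completion of the
Cholesky factorization. Case~3 also has a practical consequence: an implementation
that relies on \eqref{LL3} should average the two triangles of the Gram matrix
before factoring it.

\begin{thebibliography}{9}

\bibitem{BMM}
O.~Balabanov, M.~Melnichenko, and M.~W. Mahoney.
Stable matrix-free Q-less QR via preconditioning and randomization.
arXiv:2610.16101, 2026.

\bibitem{CMS}
E.~Carson, Y.~Ma, and M.~Shao.
Mixed precision thin SVD algorithms based on the Gram matrix.
arXiv:2603.11953, 2026.

\bibitem{FGQ}
Y.~Fan, H.~Guan, and Z.~Qiao.
An improved Shifted CholeskyQR based on columns.
arXiv:2408.06311, 2024.

\bibitem{FKNYY}
T.~Fukaya, R.~Kannan, Y.~Nakatsukasa, Y.~Yamamoto, and Y.~Yanagisawa.
Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices.
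\emph{SIAM J. Sci. Comput.}, 42(1):A477--A503, 2020. arXiv:1809.11085.

\bibitem{GI}
J.~E. Garrison and I.~C.~F. Ipsen.
A randomized preconditioned Cholesky-QR algorithm.
arXiv:2406.11751, 2024.

\bibitem{Higham}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, Philadelphia, second edition, 2002.

\bibitem{LL}
B.~R. Lowery and J.~Langou.
Stability analysis of QR factorization in an oblique inner product.
arXiv:1401.5171, 2014.

\bibitem{ROS}
M.~Rozlo\v{z}n\'{\i}k, F.~Okulicka-D{\l}u\.{z}ewska, and A.~Smoktunowicz.
Cholesky-like factorization of symmetric indefinite matrices and orthogonalization
with respect to bilinear forms.
\emph{SIAM J. Matrix Anal. Appl.}, 36(2):727--751, 2015.

\bibitem{YNYF}
Y.~Yamamoto, Y.~Nakatsukasa, Y.~Yanagisawa, and T.~Fukaya.
Roundoff error analysis of the CholeskyQR2 algorithm in an oblique inner product.
\emph{JSIAM Letters}, 8:5--8, 2016.

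\end{thebibliography}

\end{document}
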